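# Excitation thresholds for the convergence of a distributed adaptive observer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the distributed adaptive observer of Burghi, O'Leary and Sepulchre, whose least squares gain is block diagonal. For systems with bounded trajectories and contracting internal dynamics, we prove exponential convergence under a condition on the correlation between regressor blocks over time windows. Ordinary persistent excitation is sufficient in two cases. The first allows any number of parameters, with a common learning gain and forgetting rates below an explicit bound. The second has two parameters, all gains equal to $\gamma$, and all forgetting rates equal to $\alpha<2\gamma$. For such equal gains and $n\ge3$ parameters, with no block holding more than half of them, the worst-case threshold on the normalized excitation is exactly $\alpha(n-2)/(2n\gamma)$ in the limit of short effective windows. If moreover $\gamma\ge\alpha$, our condition is sharp up to an absolute constant at every window length. In conductance-based networks, the sufficient conditions apply to each neuron separately.

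## I. Introduction

Tracking the conductances of a neural circuit from voltage recordings calls for estimators that run in real time and remain affordable as the circuit grows. The adaptive observer of [2], which builds on [3], converges exponentially under persistent excitation (PE), but it propagates a full covariance matrix. Burghi, O'Leary and Sepulchre [1] lowered this cost by keeping one small covariance block for each membrane current. Decentralized designs of this kind have also been studied for their robustness to model mismatch [4].

The convergence theorem of [1] bounds the time average of the largest eigenvalue of an instantaneous matrix. Since the eigenvalue is taken before the average, the hypothesis gains nothing from regressors that decorrelate over time. It fails for every choice of gains even for the regressor $(\cos t,\sin t)$. Whether PE is sufficient is left open in [1, Remark 3].

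Related diagonal rules appear in [5], [6]. The discrete-time theory of [7] requires a positive semidefinite forgetting matrix, and covers the two-parameter rule of [5] for sufficiently small forgetting factors. For gradient laws with a constant gain, convergence under PE is classical [8], and the order of the worst decay rate in a fixed dimension is known [9]. Time-varying matrix gains, on the other hand, can make adaptive filters diverge [10].

In this paper we leave the observer of [1] unchanged and weaken its convergence hypothesis. We measure excitation by a lower bound $\kappa$ on the windowed Gram matrix of the regressor, normalized by its diagonal blocks, and by an effective window length $\tau$. Our main theorem contains that of [1] when there are more parameters than outputs and the output gain is at least the smallest forgetting rate. It also gives the two results under PE alone stated in the abstract. With a single gain $\gamma$, a single forgetting rate $\alpha$ and persistently exciting blocks, it shows that

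$$\kappa\ge\frac{\alpha}{\gamma}(1+2\gamma n\tau)^2$$

is sufficient. A second theorem gives matching divergent examples for $n\ge3$, $\gamma\ge\alpha$ and blocks of size at most $n/2$, and identifies the exact threshold as $\tau\to0$.

The proofs use several known devices: the error coordinates of [1], [3], the comparison with a frozen parameter error from the theory of PE [8], a log-determinant identity of the type used in [11], and an integral quadratic constraint in the spirit of [12]. The loss of damping at high gain in our examples is the effect quantified for gradient flows in [9].

Section II recalls the observer, Section III states the results, and Section IV applies them to conductance-based networks. Section V discusses their limits. Proofs are in the Appendix.

*Notation:* We write $|\cdot|$ for the Euclidean norm, $\operatorname{col}$ for vertical stacking, and $\preceq$ for the semidefinite order. The $L^2$ norm on an interval $J$ is $\|\cdot\|_J$. The matrix $G_D$ is the block-diagonal part of $G$, with respect to the partition of the parameter vector.

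## II. Background

The systems of [1] have the form

$$\dot v=\sum_{j=1}^m\Phi_j^{\mathsf T}(v,w^j,u)\theta^j+a(v,w,u),\qquad \dot w^j=g_j(v,w^j). \tag{1}$$

The output $v\in\mathbb R^{n_v}$ and the input $u$ are measured. The internal state $w=\operatorname{col}(w^j)$ and the constant parameter $\theta=\operatorname{col}(\theta^j)\in\mathbb R^n$ are unknown. The block $\theta^j$ has $n_j$ entries, and $\Phi_j$, $a$, $g_j$ are continuously differentiable. We put $\Phi=\operatorname{col}(\Phi_j)$ and retain the two standing assumptions of [1].

**Assumption 1.** The signals $v$ and $u$ are bounded on $[0,\infty)$.

**Assumption 2.** For each $j$, a compact convex set $W_j\ni w^j(0)$ is positively invariant for $\dot w^j=g_j(v,w^j)$, whatever the signal $v$. There are $\lambda_j>0$ and a bounded differentiable matrix $\Theta_j(t)$ with bounded inverse such that $F_j=(\dot\Theta_j+\Theta_j\partial_{w^j}g_j)\Theta_j^{-1}$ satisfies $F_j+F_j^{\mathsf T}\preceq-\lambda_jI$ on $\mathbb R^{n_v}\times W_j$, for all $t\ge0$.

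The distributed observer is

$$\begin{aligned}
\dot{\hat v}&=\Phi^{\mathsf T}(v,\hat w,u)\hat\theta+a(v,\hat w,u)+\Big(\gamma_0I+\sum_{j=1}^m\gamma_j\Psi_j^{\mathsf T}P_j\Psi_j\Big)(v-\hat v),\\
\dot{\hat w}^j&=g_j(v,\hat w^j),\qquad \hat w^j(0)\in W_j,\\
\dot{\hat\theta}^j&=\gamma_jP_j\Psi_j(v-\hat v),\\
\dot\Psi_j&=-\gamma_j\Psi_j+\Phi_j(v,\hat w^j,u),\qquad\Psi_j(0)=0,\\
\dot P_j&=\alpha_jP_j-\alpha_jP_j\Psi_j\Psi_j^{\mathsf T}P_j,\qquad P_j(0)\succ0.
\end{aligned}\tag{2}$$

It has an output gain $\gamma_0>0$, learning gains $\gamma_j>0$, and forgetting rates $\alpha_j>0$. Let $\Psi=\operatorname{col}(\Psi_j)$ and

$$P=\operatorname{diag}(P_j),\quad R=P^{-1},\quad\Gamma=\operatorname{diag}(\gamma_jI_{n_j}),\quad A=\operatorname{diag}(\alpha_jI_{n_j}),\quad D=(\Psi\Psi^{\mathsf T})_D.$$

Then

$$\dot R=A(D-R).\tag{3}$$

We write $\underline\alpha=\min_j\alpha_j$, $\overline\alpha=\max_j\alpha_j$ and $\overline\gamma=\max_{j\ge1}\gamma_j$. The regressor is PE if there are $T,\underline\delta,\overline\delta>0$ such that

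$$\underline\delta I\preceq\int_t^{t+T}\Psi\Psi^{\mathsf T}\preceq\overline\delta I\quad\text{for all large }t.\tag{4}$$

Theorem 1 of [1] assumes that, for all $t\ge0$, each block satisfies $\int_t^{t+T}\Psi_j\Psi_j^{\mathsf T}\succeq\delta_jI$ and

$$\frac1T\int_t^{t+T}\lambda_{\max}(Q_0)\le(\underline\alpha-\beta)r_0\tag{5}$$

for some $\delta_j,\beta>0$. Here

$$Q_0=AD+\gamma_0\Psi\Psi^{\mathsf T}-\Gamma\Psi\Psi^{\mathsf T}-\Psi\Psi^{\mathsf T}\Gamma,\qquad r_0=\min_j\delta_j\alpha_je^{-2\alpha_jT}.$$

**Remark 1.** Take two scalar blocks with $\Psi=\operatorname{col}(\cos t,\sin t)$ for large $t$. Testing $Q_0$ on $\operatorname{col}(-\sin t,\cos t)$ gives $\lambda_{\max}(Q_0)\ge\frac12\underline\alpha\sin^22t$, and this lower bound has mean $\underline\alpha/4$. Since $\delta_j\le T/2$, the right side of (5) is at most $\underline\alpha/(4e)$. So (5) fails for all gains and all $T$, although the two components are orthogonal over each period.

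## III. Convergence of the distributed observer

Let $h=\operatorname{tr}(\Psi^{\mathsf T}P\Psi)$ be the normalized power of the regressor. We describe excitation as follows.

**Assumption 3.** There are $t_*\ge0$, $\tau\ge T>0$, $\kappa\in[0,1]$ and $\delta_j>0$ such that every interval $J\subset[t_*,\infty)$ of length $T$ satisfies:

(i) $\int_J\Psi_j\Psi_j^{\mathsf T}\succeq\delta_jI$ for each $j$;

(ii) $\int_J\Psi\Psi^{\mathsf T}\succeq\kappa\int_JD$;

(iii) $\int_Jh\le n\tau$.

We call such an interval a *window*. Part (i) is already required in [1], and the other parts only name constants. Indeed, (ii) always holds with $\kappa=0$, and (i) makes $h$ bounded. Given (i), part (ii) holds with some $\kappa>0$ for large times exactly when (4) holds. The long-run mean of $h$ is $n$ (Lemma 1), so $\tau$ is close to $T$ when the normalized power is evenly spread in time.

Define the effective excitation

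$$\kappa_e=\frac{\kappa\,e^{-2\overline\alpha\tau}}{(1+2\overline\gamma n\tau)^2}.\tag{6}$$

For $c>0$ and $\sigma\ge0$ such that $k:=c(2\gamma_0-\underline\alpha)-\sigma>0$, put $L=(1-c)\Gamma+c\gamma_0I$ and

$$Q=AD-\Gamma\Psi\Psi^{\mathsf T}-\Psi\Psi^{\mathsf T}\Gamma+\frac1kL\Psi\Psi^{\mathsf T}L+\sigma(\Psi\Psi^{\mathsf T}-\kappa_eD).\tag{7}$$

The constants $c$ and $\sigma$ belong to the analysis and do not enter the observer. We say that the observer *converges with exponent $\beta$* if, for all $\hat v(0)$ and $\hat\theta(0)$,

$$|v-\hat v|+|w-\hat w|+|\theta-\hat\theta|=O(e^{-\lambda t})\quad\text{for every }\lambda<\tfrac12\min\{\beta,\lambda_1,\dots,\lambda_m\}.$$

**Theorem 1.** *Let Assumptions 1–3 hold. Suppose there are $c,\sigma$ as above, constants $\beta>0$ and $C$, and a function $p\ge0$ such that, for all $t\ge s\ge t_*$,*

$$Q(t)\preceq p(t)R(t),\qquad\int_s^{s+T}p\le\underline\alpha\tau,\qquad\int_s^tp\le(\underline\alpha-\beta)(t-s)+C.\tag{8}$$

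*Then the observer (2) converges with exponent $\beta$.*

*Proof.* See Appendix A.

**Remark 2.** Suppose $\gamma_0\ge\underline\alpha$ and $\lambda_{\max}(Q_0)\ge0$. The latter is automatic when $n>n_v$, because $Q_0$ is nonnegative on $\ker\Psi^{\mathsf T}$. The choice $c=1$, $\sigma=0$ gives $Q\preceq Q_0$, and (3) gives $R\succeq r_0I$ for $t\ge T$. Hence (5) implies (8) with $p=\lambda_{\max}(Q_0)/r_0$, and we recover the theorem of [1]. We make no comparison outside these two restrictions, which the closing eigenvalue estimates in [1] also use implicitly.

The hypothesis (8) can be verified from the gains and the constants $\kappa,\tau$ alone. We say that the gains are *equal* if

$$\gamma_0=\gamma_1=\dots=\gamma_m=\gamma,\qquad\alpha_1=\dots=\alpha_m=\alpha<2\gamma.$$

**Corollary 1.** *Under Assumptions 1–3 and equal gains, suppose that*

$$\kappa_e>\frac{\alpha(n-2)}{2n\gamma-\alpha}.\tag{9}$$

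*Then the observer converges with exponent $\alpha-nq>0$, where $q=\max\{\alpha-2\gamma\kappa_e,0\}/(2-\kappa_e)$. In particular, PE is sufficient if $n\le2$. For any $n$, the observer converges with exponent $\alpha$ if*

$$\kappa\ge\frac\alpha\gamma(1+2\gamma n\tau)^2.\tag{10}$$

**Corollary 2.** *Under Assumptions 1–3, the observer converges with exponent $\underline\alpha$ if some $\gamma>0$ satisfies*

$$\frac{\overline\alpha}{\gamma}+\sum_{j=1}^m\Big(\frac{\gamma_j}\gamma-1\Big)^2\le\frac{\gamma\gamma_0}{3(\gamma+\gamma_0)^2}\,\kappa_e.\tag{11}$$

**Corollary 3.** *Let Assumptions 1 and 2 and the PE condition (4) hold, and put $\rho=\overline\delta/\underline\delta$. Let $\gamma_1=\dots=\gamma_m=\gamma$, with $\gamma,\gamma_0>0$ arbitrary. Then the observer converges with exponent $\underline\alpha$ whenever*

$$\overline\alpha\le\frac{\gamma^2\gamma_0}{6\rho(\gamma+\gamma_0)^2(1+4\gamma n\rho T)^2}.\tag{12}$$

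*Proof of Corollaries 1–3.* See Appendix B.

The regressor $\Psi$ does not depend on the forgetting rates, so (12) can always be met by tuning them. The next result shows how little room is left in (9) and (10).

**Theorem 2.** *Let the gains be equal, let $n\ge3$, and define*

$$\kappa_*=\frac{\alpha(n-2)}{2n\gamma}.\tag{13}$$

*(a) For each $\kappa\in(\kappa_*,1]$ there is $\tau_0>0$, depending only on $\alpha,\gamma,n,\kappa$, such that Assumptions 1–3 with $\tau\le\tau_0$ imply exponential convergence.*

*(b) Suppose $n_j\le n/2$ for all $j$, and let $\tau>0$ and $0<\kappa<\kappa_*$. There are a system (1) with scalar output, a smooth periodic input and initial conditions for which Assumptions 1–3 hold with these $\kappa,\tau$ and $T=\tau/2$, the regressor is PE, and $|\theta-\hat\theta|$ grows exponentially.*

*(c) There is an absolute constant $c_0>0$ such that, if $n_j\le n/2$ for all $j$ and $\gamma\ge\alpha$, the conclusion of (b) holds whenever $\tau>0$ and*

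$$0<\kappa\le c_0\min\Big\{1,\frac\alpha\gamma(1+2\gamma n\tau)^2\Big\}.$$

*Proof.* See Appendix C.

**Remark 3.** A large ratio $\gamma/\alpha$ is suggested in [1, Remark 4]. For fixed $\kappa>0$, $\tau$ and $\gamma$, lowering $\alpha$ does eventually give (10). Raising $\gamma$ offers no such guarantee: in the setting of (c), with $\alpha$ and $\tau$ fixed, there is a divergent example with $\kappa=c_0$ for every large $\gamma$. For fixed $\kappa,\tau$, the largest forgetting rate allowed by (10) is $\kappa/(8n\tau)$, at $\gamma=1/(2n\tau)$.

**Remark 4.** A term quadratic in the spread of the learning gains, as in (11), is unavoidable. Take $\Phi_1=\Phi_2=\cos(\sqrt{\gamma_1\gamma_2}\,t)$ with $\gamma_1\ne\gamma_2$. In steady state, the phase difference of $\Psi_1$ and $\Psi_2$ has cosine $2\sqrt{\gamma_1\gamma_2}/(\gamma_1+\gamma_2)$. Thus $\Psi$ is PE, and Assumption 3 holds for every $\kappa<(\sqrt{\gamma_1}-\sqrt{\gamma_2})^2/(\gamma_1+\gamma_2)$. The data depend only on $\theta^1+\theta^2$, so no choice of $\gamma_0,\alpha_1,\alpha_2$ gives convergence.

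## IV. Application to biophysical neural networks

In a conductance-based network, the voltage of neuron $i$ obeys

$$\dot v_i=\sum_{l=1}^{d_i}\mu_{il}\phi_{il}+a_i,\qquad\phi_{il}=-c_i^{-1}G_{il}(w)(v_i-\nu_{il}).$$

Here $\mu_{i1},\dots,\mu_{id_i}$ are its unknown maximal conductances, $c_i$ is its capacitance, $G_{il}$ is a product of gating variables, and $\nu_{il}$ is a reversal potential. The term $a_i$ collects the input and the currents with known conductances. These models satisfy Assumptions 1 and 2 for bounded inputs [2, Proposition 2].

With diagonal $P(0)$, the observer keeps one scalar filter $\psi_{il}$ and one scalar gain for each conductance, and updates $\hat\mu_{il}$ from $v_i-\hat v_i$ [1, Example 2]. The error equations (14) below then split into one system per neuron, with a scalar output and $d_i$ scalar blocks. The proofs of our sufficient conditions use only these equations, the boundedness of the regressor, and the exponential decay of $w-\hat w$. The conditions therefore apply to each neuron with $n=d_i$ and its own $\kappa,\tau$, whatever the size of the network.

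**Example 1.** Consider Hodgkin–Huxley neurons in which only the sodium and potassium conductances are unknown, so that $d_i=2$. By Corollary 1, the observer converges for all equal gains provided that each pair $(\psi_{i1},\psi_{i2})$ is PE.

On a periodic trajectory this gives a necessary and sufficient condition: in every neuron, the two currents must be linearly independent functions of time. Indeed, $\psi_i$ tends to the periodic solution $\bar\psi_i$ of $\dot{\bar\psi}_i=-\gamma\bar\psi_i+\phi_i$. If $x^{\mathsf T}\bar\psi_i\equiv0$, then $x^{\mathsf T}\phi_i\equiv0$, so independence implies PE. Conversely, dependent currents allow different conductances to produce the same data. By Corollary 3, the same characterization holds for any $d_i$, with a common learning gain and sufficiently small forgetting rates.

**Example 2.** The two-neuron network of [1] has $d_i=3$, and its gain set (A) has $\gamma=2$, $\alpha=0.15$. Condition (9) reads $\kappa_e>1/79$, while $\kappa_*=1/80$. However, $\kappa_e$ is much smaller than $\kappa$ when $\gamma\tau$ is large, as happens with widely spaced spikes. We do not claim that (9) certifies the particular simulation in [1].

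## V. Discussion

For equal gains, discarding the off-diagonal covariance costs no extra excitation with two parameters. With three or more, in blocks of size at most $n/2$, it costs an amount that Theorem 2 determines exactly for short windows and, if $\gamma\ge\alpha$, up to a constant in general.

These thresholds are worst-case statements over the class (1). Our divergent examples are not conductance-based models, so the shape of neuronal currents may permit weaker conditions. We have not determined the exact threshold for finite $\tau$, for unequal gains, or for partitions with one dominant block. As in the theorem of [1], the internal dynamics are known and the measurements are noise-free.

## Appendix

### A. Proof of Theorem 1

The idea is that Assumption 3(ii), which concerns constant vectors, also constrains the moving parameter error. This constraint is added to a Lyapunov inequality with the multiplier $\sigma$.

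Put $x=\theta-\hat\theta$ and

$$y_j=\Psi_j^{\mathsf T}x^j,\quad y=\sum_jy_j,\quad Y^2=\sum_j|y_j|^2,\quad y_\Gamma=\Psi^{\mathsf T}\Gamma x,\quad y_L=\Psi^{\mathsf T}Lx.$$

With $z=v-\hat v-y$, equations (1) and (2) give

$$\dot z=-\gamma_0z+y_\Gamma-\gamma_0y+d,\qquad\dot x=-P\Gamma\Psi(y+z),\tag{14}$$

where $d=(\Phi(v,w,u)-\Phi(v,\hat w,u))^{\mathsf T}\theta+a(v,w,u)-a(v,\hat w,u)$.

Averaging the Jacobian of $g_j$ along the segment from $\hat w^j$ to $w^j$ shows that

$$\frac{d}{dt}|\Theta_j(w^j-\hat w^j)|^2\le-\lambda_j|\Theta_j(w^j-\hat w^j)|^2.$$

By compactness, $w-\hat w$ and $d$ are $O(e^{-t\min_j\lambda_j/2})$, and $\Psi$ is bounded. By (3), $R$ is bounded, and $R_j(t)\succeq\alpha_je^{-\alpha_jT}\delta_jI$ for $t\ge t_*+T$. Hence $P$ is bounded, and (14) is a linear system with bounded coefficients.

**Lemma 1.** *For any $G\succeq0$ and any block-diagonal $R\succ0$,*

$$G\preceq\operatorname{tr}(R^{-1}G)R,\qquad2G_D-G\preceq\operatorname{tr}(R^{-1}G)R.\tag{15}$$

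*Along the observer, uniformly in $t\ge s\ge0$,*

$$\int_s^th=n(t-s)+O(1).\tag{16}$$

*Proof.* Write $G=BB^{\mathsf T}$ with $B=\operatorname{col}(B_j)$, and let $b_j=B_j^{\mathsf T}x^j$. The left sides in (15) have quadratic forms $\sum_j|b_j|^2\pm\sum_{i\ne j}b_i^{\mathsf T}b_j$. Both are at most $(\sum_j|b_j|)^2$. Since

$$|b_j|^2\le\operatorname{tr}(B_j^{\mathsf T}R_j^{-1}B_j)\,(x^j)^{\mathsf T}R_jx^j,$$

the Cauchy–Schwarz inequality gives (15).

For $h_j=\operatorname{tr}(\Psi_j^{\mathsf T}P_j\Psi_j)$, equation (3) gives $\frac d{dt}\log\det R_j=\alpha_j(h_j-n_j)$. Each $\log\det R_j$ is bounded and $h=\sum_jh_j$, which proves (16). ∎

**Lemma 2.** *Every solution of (14) satisfies, on every window $J$,*

$$\kappa_e\|Y\|_J^2\le e^{-\overline\alpha\tau}\big(\|y\|_J^2+\|z\|_J^2\big).\tag{17}$$

*Proof.* Let $t_1$ be the right endpoint of $J$, and define $\bar y_j,\bar y,\bar Y$ by replacing $x(t)$ with $x(t_1)$. Then

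$$y_j(t)-\bar y_j(t)=\gamma_j\int_t^{t_1}\Psi_j^{\mathsf T}(t)P_j(s)\Psi_j(s)\,(y+z)(s)\,ds.$$

By (3), $P_j(s)\preceq e^{\overline\alpha T}P_j(t)$ for $t\le s\le t_1$. The matrix in the integrand thus has norm at most $e^{\overline\alpha T/2}\sqrt{h_j(t)h_j(s)}$. Put $\Delta=\sum_j|y_j-\bar y_j|$. Applying Cauchy–Schwarz in $j$ and then in $s$,

$$\Delta(t)^2\le\overline\gamma^2e^{\overline\alpha T}h(t)\Big(\int_t^{t_1}h\Big)\|y+z\|_J^2.$$

The integral of $h(t)\int_t^{t_1}h$ over $J$ equals $\frac12(\int_Jh)^2$. With $Z^2=\|y\|_J^2+\|z\|_J^2$, it follows that $\|\Delta\|_J\le\overline\gamma n\tau e^{\overline\alpha T/2}Z$.

Assumption 3(ii) gives $\sqrt\kappa\|\bar Y\|_J\le\|\bar y\|_J$. Since $\kappa\le1$,

$$\sqrt\kappa\|Y\|_J\le\|\bar y\|_J+\|\Delta\|_J\le\|y\|_J+2\|\Delta\|_J\le e^{\overline\alpha T/2}(1+2\overline\gamma n\tau)Z.$$

Squaring and using $T\le\tau$ proves (17). ∎

First let $d=0$, and set $V=x^{\mathsf T}Rx+c|z|^2$. By (3) and (14),

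$$\dot V=-x^{\mathsf T}ARx+\sum_j\alpha_j|y_j|^2-2y_\Gamma^{\mathsf T}y-2z^{\mathsf T}y_L-2c\gamma_0|z|^2.$$

Therefore $\dot V+\underline\alpha V\le\mathcal F(z,x)+\sigma(\kappa_eY^2-|y|^2-|z|^2)$, where

$$\mathcal F(z,x)=\sum_j(\alpha_j-\sigma\kappa_e)|y_j|^2+\sigma|y|^2-2y_\Gamma^{\mathsf T}y-2z^{\mathsf T}y_L-k|z|^2.\tag{18}$$

Completing the square gives $\max_z\mathcal F(z,x)=x^{\mathsf T}Qx\le pV$.

On a window $J=[s,s+T]$, let $\omega(t)=\exp\int_s^t(\underline\alpha-p)$. Then

$$\frac d{dt}(\omega V)\le\sigma\omega\,(\kappa_eY^2-|y|^2-|z|^2).\tag{19}$$

By (8), the integral of $\underline\alpha-p$ over any subinterval of $J$ lies in $[-\underline\alpha\tau,\underline\alpha\tau]$. Hence $\max_J\omega\le e^{\overline\alpha\tau}\min_J\omega$. By Lemma 2, the right side of (19) has a nonpositive integral over $J$, so

$$V(s+T)\le V(s)\exp\int_s^{s+T}(p-\underline\alpha).$$

Iterate this inequality and use the last condition in (8). The function $V$ is uniformly equivalent to $|x|^2+|z|^2$, and the bounded coefficients control both $[0,t_*]$ and any incomplete window. The transition matrix of (14) is therefore $O(e^{-\beta(t-s)/2})$, uniformly in $t\ge s\ge0$. Restoring $d$ by variation of constants gives the claimed decay of $x$, $z$ and $v-\hat v=y+z$. ∎

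### B. Proofs of the corollaries

*Corollary 1.* Condition (9) implies $nq<\alpha$. Take $\sigma=2\gamma-q>0$. Then $\alpha-\sigma\kappa_e\le2q$ and $L=\gamma I$, so (15) gives

$$Q\preceq q(2D-\Psi\Psi^{\mathsf T})+\frac{\gamma^2}k\Psi\Psi^{\mathsf T}\preceq\Big(q+\frac{\gamma^2}k\Big)hR.$$

For large $c$ we have $k>0$ and $\beta:=\alpha-n(q+\gamma^2/k)>0$. Assumption 3(iii) and (16) then give (8) with $p=(q+\gamma^2/k)h$. Letting $c\to\infty$ yields the stated exponent.

If (4) holds, then $\int_JD\preceq\overline\delta I$, so we may take $\kappa=\underline\delta/\overline\delta>0$. This gives (9) for $n\le2$.

Finally, (10) implies $1\ge8\alpha n\tau$. Hence $\kappa_e\ge e^{-1/4}\alpha/\gamma>\alpha/(2\gamma)$, which gives (9) and $q=0$. ∎

*Corollary 2.* Set

$$c=\frac\gamma{\gamma+\gamma_0},\qquad\sigma=\frac{\gamma c(1-c)}3,\qquad\varepsilon^2=\sum_j(\gamma_j/\gamma-1)^2.$$

Condition (11) reads $\overline\alpha+\gamma\varepsilon^2\le\sigma\kappa_e$. In particular $c\underline\alpha\le\sigma$. Since $c\gamma_0=(1-c)\gamma\ge3\sigma$, we have $k>0$.

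Write $y_\Gamma=\gamma y+\tilde y$, so that $|\tilde y|\le\gamma\varepsilon Y$, and let

$$E=|y+(1-c)z|^2+c(1-c)|z|^2=(1-c)|y+z|^2+c|y|^2.$$

These two expressions show that $\gamma E\ge3\sigma\max\{|y|^2,|z|^2\}$. Expanding,

$$-2y_\Gamma^{\mathsf T}y-2z^{\mathsf T}y_L-2c\gamma_0|z|^2=-2\gamma E-2\tilde y^{\mathsf T}(y+(1-c)z)\le-\gamma E+\gamma\varepsilon^2Y^2.$$

Substitution in (18) gives

$$\mathcal F\le(\overline\alpha+\gamma\varepsilon^2-\sigma\kappa_e)Y^2+\sigma|y|^2+2\sigma|z|^2-\gamma E\le0.$$

Thus $Q\preceq0$, and Theorem 1 applies with $p=0$ and $\beta=\underline\alpha$. ∎

*Corollary 3.* We may take $\kappa=1/\rho$. Condition (12) implies $\overline\alpha\rho T\le1/384$. Summing the contributions of past windows in (3),

$$\liminf_{t\to\infty}\lambda_{\min}(R_j(t))\ge\frac{\alpha_j\underline\delta}{e^{\alpha_jT}-1}>\frac{\underline\delta}{2T}.$$

So Assumption 3 holds with $\tau=2\rho T$ and a large $t_*$. Then $\kappa_e\ge1/\big(2\rho(1+4\gamma n\rho T)^2\big)$, and (12) implies (11). ∎

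### C. Proof of Theorem 2

For equal gains, $\dot z=-\gamma z+d$, so $z$ decays exponentially. The question reduces to the system

$$\dot x=-\gamma R^{-1}Sx,\qquad\dot R=\alpha(S_D-R),\tag{20}$$

with $S=\Psi\Psi^{\mathsf T}$.

*Part (a).* It suffices to prove uniform exponential stability of the $x$-equation. Decreasing $\kappa$ if necessary, assume $\kappa_*<\kappa\le\alpha/(2\gamma)<1$, and put $q_1=\alpha/2-\gamma\kappa\ge0$.

On a window $J=[s,s+T]$, let $G=\int_JS$ and $H=\int_Jh\le n\tau$. Applying (15) to $G-\kappa G_D\succeq0$ gives

$$(2-\kappa)G_D-G\preceq(1-\kappa)\operatorname{tr}(P(s)G)R(s).$$

We also have the identity

$$\alpha G_D-2\gamma G=\frac{q_1}{1-\kappa}\big((2-\kappa)G_D-G\big)-\Big(2\gamma-\frac{q_1}{1-\kappa}\Big)(G-\kappa G_D).$$

Here $2\gamma\ge q_1/(1-\kappa)$, because $\gamma(2-\kappa)\ge\alpha/2$. Hence

$$\alpha G_D-2\gamma G\preceq q_1\operatorname{tr}(P(s)G)R(s).\tag{21}$$

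In what follows $\tau\le1$, and the implied constants depend only on $\alpha,\gamma,n$. Adding the two inequalities in (15) gives $D\preceq hR$, so $-\alpha R\preceq\dot R\preceq\alpha hR$. As quadratic forms, $R(t)=(1+O(\tau))R(s)$ on $J$, and thus $\operatorname{tr}(P(s)G)=(1+O(\tau))H$.

In the norm defined by $R(s)$, both the operator $R^{-1}S$ and the form $\alpha D-2\gamma S$ have size $O(h)$. By Gronwall's inequality, the relative change of $x$ on $J$ is $O(\tau)$ in this norm. Now $V=x^{\mathsf T}Rx$ satisfies $\dot V=-\alpha V+x^{\mathsf T}(\alpha D-2\gamma S)x$. For $x\ne0$, integrating $\dot V/V$ and using (21) gives

$$\log\frac{V(s+T)}{V(s)}=-\alpha T+\frac{x(s)^{\mathsf T}(\alpha G_D-2\gamma G)x(s)}{V(s)}+O(\tau)H\le-\alpha T+(q_1+O(\tau))H.$$

Sum over consecutive windows and use (16). The function $V$ decays uniformly at a rate of at least

$$\alpha-nq_1-O(\tau)=n\gamma(\kappa-\kappa_*)-O(\tau),$$

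which is positive for small $\tau$.

*Parts (b) and (c).* Let $T=\tau/2$. We first construct a bounded, piecewise continuous, periodic matrix $S\succeq0$ and a periodic solution $R\succ0$ of (20). They will satisfy, on every interval $J$ of length $T$,

$$\int_JS\succeq\kappa\int_JS_D,\qquad\int_J\operatorname{tr}(R^{-1}S)=nT,\tag{22}$$

and the monodromy matrix of the $x$-equation will have spectral radius greater than one. We then realize these properties with a scalar output.

**Step 1: passing the error around a cycle.** Join two parameter coordinates when they lie in different blocks. This graph has $n\ge3$ vertices and minimum degree at least $n/2$, so it has a Hamiltonian cycle by Dirac's theorem [13]. Label the coordinates along this cycle, modulo $n$.

Let $\Sigma_0(t)\succeq0$ be a continuous $T_0$-periodic $2\times2$ matrix with trace $n$ and negative off-diagonal entries. Assume that each diagonal entry has mean $n/2$, and that

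$$\dot\xi=\Big[\frac\alpha2(\operatorname{diag}\Sigma_0-I)-\gamma\Sigma_0\Big]\xi\tag{23}$$

has an exponentially growing solution. Here $\operatorname{diag}$ denotes the diagonal part.

Divide time into phases of length $NT_0$, numbered cyclically by $i=1,\dots,n$. In phase $i$, let $\Sigma(t)$ equal $\Sigma_0(t)$ on the coordinates $(i,i+1)$ and zero elsewhere. Each $\Sigma_{jj}$ has mean one, so

$$r_j(t)=\exp\Big(\alpha\int_0^t(\Sigma_{jj}-1)\Big)$$

is periodic. Put $R=\operatorname{diag}(r_j)$ and $S=R^{1/2}\Sigma R^{1/2}$. By the labelling, $S_D$ is diagonal. Thus $R$ solves (20), and $\operatorname{tr}(R^{-1}S)=n$.

The vector $R^{1/2}x$ obeys (23) with $\Sigma$ in place of $\Sigma_0$. The coefficient matrix has nonnegative off-diagonal entries, so all forward transition matrices are entrywise nonnegative.

The monodromy matrix $M$ of the planar system (23) is entrywise positive, with spectral radius greater than one. By the Perron–Frobenius theorem, we can fix $N\ge2$ with $(M^N)_{21}>1$. Following the path $1\to2\to\dots\to n\to1$, the $(1,1)$ entry of the full monodromy matrix is at least $((M^N)_{21})^n>1$. The spectral radius of a nonnegative matrix is at least each diagonal entry. It remains to choose $\Sigma_0$ and verify the first condition in (22).

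**Step 2: the choice for (b).** Take any $T_0>0$ and

$$\Sigma_0=\frac n2\begin{bmatrix}1&\kappa-1\\\kappa-1&1\end{bmatrix}.$$

Then $\Sigma_0\succeq\kappa\operatorname{diag}\Sigma_0$, so $S\succeq\kappa S_D$ at all times. The matrix in (23) has the eigenvector $\operatorname{col}(1,1)$, with eigenvalue $n\gamma(\kappa_*-\kappa)/2>0$.

**Step 3: the choice for (c).** We have $\kappa_*\ge\alpha/(6\gamma)$. Hence Step 2 covers $\gamma n\tau\le1$ once $c_0<1/54$. For $\gamma n\tau>1$, set

$$T_0=\min\Big\{\frac\tau4,\frac1{\alpha n}\Big\},\qquad\eta=\frac{\min\{1,nT_0\sqrt{\alpha\gamma}\}}{100},\qquad\varphi(t)=\frac\pi4+\eta\sin\frac{2\pi t}{T_0}.$$

Take $\Sigma_0=UU^{\mathsf T}$ with $U=\sqrt n\operatorname{col}(\sin\varphi,-\cos\varphi)$. By symmetry, both diagonal entries have mean $n/2$.

To verify growth, write the polar angle of $\xi$ as $\varphi-\vartheta$. Equation (23) becomes

$$\begin{aligned}
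\frac d{dt}\log|\xi|&=\frac{\alpha(n-2)}4-\frac{\alpha n}4\cos2\varphi\cos2(\varphi-\vartheta)-\gamma n\sin^2\vartheta,\\
\dot\vartheta&=-\frac{\gamma n}2\sin2\vartheta+\dot\varphi-\frac{\alpha n}4\cos2\varphi\sin2(\varphi-\vartheta).
\end{aligned}$$

Since $|\cos2\varphi|\le2\eta$ and $\gamma\ge\alpha$, the last two terms in $\dot\vartheta$ have total size at most

$$2\pi\eta/T_0+\alpha n\eta/2<0.07\,n\sqrt{\alpha\gamma}.$$

Define $\vartheta_0\in(0,\pi/4)$ by $\sin2\vartheta_0=0.15\sqrt{\alpha/\gamma}$. Then $[-\vartheta_0,\vartheta_0]$ is positively invariant, and on it $\sin^2\vartheta\le\frac12\sin^22\vartheta_0<0.012\,\alpha/\gamma$. Solutions starting there satisfy

$$\frac d{dt}\log|\xi|\ge\alpha n\Big(\frac1{12}-0.005-0.012\Big)>0.$$

We next estimate the excitation, with $C$ denoting absolute constants. Write $S=bb^{\mathsf T}$, where the two active entries of $b$ in phase $i$ are $\sqrt{r_i}\,U_1$ and $\sqrt{r_{i+1}}\,U_2$. On an interval of length $2T_0$, each $r_j$ varies by a factor of at most $e^2$. Also $U_1^2,U_2^2\in[n/4,3n/4]$. The nonzero values of each $|b_j|$ on such an interval are therefore comparable up to an absolute factor.

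Let $J_0$ be an interval of length $T_0$ inside phase $i$, and consider

$$\ell=\log|b_i/b_{i+1}|=\tfrac12\log(r_i/r_{i+1})+\log\tan\varphi.$$

The first term has derivative $-\frac{\alpha n}2\cos2\varphi$, so it varies by at most $\eta$ on $J_0$. The second is at least $\sqrt2\eta$ on a subset of measure $T_0/4$, and at most $-\sqrt2\eta$ on another. For $s$ in the first subset and $t$ in the second, $\ell(s)-\ell(t)\ge\eta$. Hence

$$|b_i(s)b_{i+1}(t)-b_i(t)b_{i+1}(s)|\ge\eta\,|b_i(t)b_{i+1}(s)|.$$

Let $G$ be the Gram matrix of $(b_i,b_{i+1})$ on $J_0$. By Lagrange's identity, $\det G$ is half the integral over $J_0\times J_0$ of the square of the left side. Thus $\det G\ge\eta^2G_{11}G_{22}/C$, and $G\succeq(\eta^2/C)\operatorname{diag}G$.

Any interval $J_1$ of length $2T_0$ contains such a $J_0$ and meets at most two phases. Fix $x$, and put $f_j=b_jx_j$ and $f=\sum_jf_j$. For the two coordinates active on $J_0$,

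$$\|f_j\|_{J_1}\le C\|f_j\|_{J_0}\le C\eta^{-1}\|f\|_{J_1}.$$

At most one other coordinate is active on $J_1$. Its term equals $f-f_i-f_{i+1}$, so it obeys a bound of the same form.

Finally, an interval of length $T\ge2T_0$ is covered by subintervals of length $2T_0$ with multiplicity at most two. This proves (22) for all $\kappa\le\eta^2/C$. Because $\gamma\ge\alpha$ and $\gamma n\tau>1$,

$$\eta^2\ge\frac{10^{-4}}{16}\min\{1,\alpha\gamma n^2\tau^2\}\ge\frac{10^{-4}}{144}\min\Big\{1,\frac\alpha\gamma(1+2\gamma n\tau)^2\Big\}.$$

A small absolute $c_0$ therefore covers the range in (c).

**Step 4: realization with a scalar output.** We use the following continuity property. Suppose $S_l\succeq0$ are uniformly bounded, have the period of $S$, and satisfy $\int_0^t(S_l-S)\to0$ uniformly over a period. By variation of constants, the periodic solutions $R_l$ of the $R$-equation converge uniformly to $R$. The primitives of $R_l^{-1}S_l$ then converge uniformly as well. So do the fundamental matrices of the $x$-equation over a period: they are equicontinuous, and every limit point solves the limiting integral equation.

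Replace $S$ by $S+\epsilon I$. For small $\epsilon>0$, the spectral radius remains greater than one. Since $\kappa<1$, we also have, with uniform strict margins on all intervals $J$ of length $T$,

$$\int_JS\succ0,\qquad\int_J(S-\kappa S_D)\succ0,\qquad\int_J\operatorname{tr}(R^{-1}S)<n\tau.$$

These properties survive the replacement of $S$ by $BB^{\mathsf T}$, where $B$ is a sufficiently fine periodic mollification of $S^{1/2}$. Now set

$$\psi(t)=\sqrt2\,B(t)\operatorname{col}(\sin\Omega t,\sin2\Omega t,\dots,\sin n\Omega t),$$

where $\Omega$ is an integer multiple of $2\pi/(nNT_0)$. By the Riemann–Lebesgue lemma, the primitives of $\psi\psi^{\mathsf T}$ converge uniformly over a period to those of $BB^{\mathsf T}$ as $\Omega\to\infty$. For a large $\Omega$, all the above properties therefore hold for $S=\psi\psi^{\mathsf T}$.

Consider the system

$$\dot v=-v+u^{\mathsf T}\theta,\qquad\dot w^j=-w^j,\qquad u=\dot\psi+\gamma\psi.$$

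It has the form (1) and satisfies Assumptions 1 and 2. Since $\psi(0)=0$, the observer has $\Psi=\psi$. Choose $P(0)$ so that $R$ is the periodic solution. Then Assumption 3 and (4) hold.

Here $d=0$, so choosing $\hat v(0)=v(0)$ gives $z\equiv0$, and $\theta-\hat\theta$ solves (20). Its monodromy matrix has spectral radius greater than one, so the error grows exponentially for a suitable $\hat\theta(0)$. ∎
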